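\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cP}{\mathcal{P}}

\begin{document}

\title{Sharp limits of the complete Hellinger loss for Generative Adversarial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how well the complete Hellinger loss of Saraceno, Vidyashankar and Agostinelli can identify the data distribution when the discriminator class is chosen in the best possible way. For Gaussian generators with unrestricted location and scale, every class fails at every sample size: either the objective is constant, or the estimate is almost singular to the truth for some uncontaminated Gaussian. If the scale is bounded from below, an explicit oscillating class attains the minimax rate $\sqrt{d/n}+\varepsilon$ under contamination. For the model of all densities bounded by $M$, Fisher consistency can be achieved, but the largest gap in the objective that can be guaranteed between the truth and a distant generator has order exactly $1/M$. For binary data we characterize the identifiable compact models. In particular, a probability in $[0,p_0]$ can be identified if and only if $p_0<(3-\sqrt5)/4$.

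\smallskip
\noindent\textbf{Keywords}: Discriminator class, Fisher consistency, Generative Adversarial Networks, Hellinger loss, Lower bounds, Robustness.
\end{abstract}

\section{Introduction}

A Generative Adversarial Network (GAN) fits a generator by minimizing the largest payoff available to a class of discriminators \citep{Goodfellow2014}. Such a procedure estimates the data distribution only if that distribution minimizes the population objective. For the usual losses this requirement is mild. With unrestricted discriminators the objective is a divergence \citep{Nowozin2016}, and this remains true for the relativistic losses, which compare real and generated observations in pairs \citep{Jolicoeur2020}. With restricted discriminators, identification reduces to matching enough moments \citep{Liu2017,Zhang2018}. In these cases a sufficiently rich class identifies the data distribution.

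A statistical theory has been built on this basis. Limit theorems for adversarial estimators are given by \citet{Biau2020} and \citet{Kaji2023}. For contaminated Gaussian data, \citet{Gao2019} and \citet{Gao2020} design discriminator classes that attain the minimax rate of \citet{Chen2018}, and \citet{Zhu2022} treat nonparametric families. Recently, \citet{Saraceno2025} proposed a bounded objective, the complete Hellinger loss, together with an approximated version. They study consistency, joint asymptotic normality and influence functions for the generator and the discriminator.

Their limit theorems are centered at the population minimax point, and their influence function is evaluated by taking this point to be the true parameter. It is therefore important to know when the two coincide. Richness of the class does not help here, because the constant discriminator $1$ gives the complete loss its largest value for every generator. The class must be restricted, and the question is whether any restriction works, and at what cost. We know of no earlier result on this question.

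In this work we prove bounds that hold for all discriminator classes, and we match each bound with a construction.
\begin{itemize}
\item[(i)] For the Gaussian location--scale family, which is the model in the simulations of \citet{Saraceno2025}, no class works (Theorem~\ref{th:gauss}). If the scale is bounded from below, a suitable class gives the minimax robust rate (Theorem~\ref{th:robust}).
\item[(ii)] For densities bounded by $M$, the best possible identification margin has order $1/M$ (Theorem~\ref{th:margin}). This is our main result. Its proof shows that, if the truth is always a minimizer, then the value of the game can hardly depend on the data distribution, and this leaves the discriminators almost no room to distinguish distributions.
\item[(iii)] For a variable with values $\pm1$, a range of means $[\rho_-,\rho_+]\subset[0,1]$ with $\rho_-<\rho_+$ can be identified exactly when $\rho_+<\rho_-+\rho_-^2$ (Theorem~\ref{th:coin}).
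\end{itemize}

Section~\ref{sec:loss} fixes notation and shows that the approximated loss has none of these identification problems. Sections~\ref{sec:gauss}, \ref{sec:bounded} and~\ref{sec:coin} treat Gaussian generators, bounded densities and binary data. Section~\ref{sec:conclusion} discusses what remains open.

\section{The Complete Hellinger Loss}\label{sec:loss}

A discriminator is a measurable function $D$ with values in $[0,1]$. For independent $X\sim P$ (data) and $Y\sim Q$ (generator), the complete Hellinger loss is
\begin{equation}\label{eq:H}
H_D(P,Q)=\E\Big(\sqrt{D(X)}-\sqrt{1-D(Y)}\Big)^2=1+\E_PD-\E_QD-2\gamma_D(P,Q),
\end{equation}
where $\gamma_D(P,Q)=\E_P\sqrt D\;\E_Q\sqrt{1-D}$. Given a nonempty class $\cD$, we write
\[
V(P,Q)=\sup_{D\in\cD}H_D(P,Q).
\]
The estimator minimizes $V(P_n,\cdot)$ over the model, where $P_n$ is the empirical measure of $n$ independent observations.

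\begin{definition}
The class $\cD$ is \emph{proper} on a model $\cP$ if $V(P,Q)\ge V(P,P)$ for all $P,Q\in\cP$. It is \emph{Fisher consistent} on $\cP$ if the inequality is strict whenever $Q\ne P$.
\end{definition}

We put $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. The letter $C$ denotes an absolute constant that may change from line to line. The integrand in \eqref{eq:H} lies in $[0,1]$, so $H_D$ and $V$ are $1$-Lipschitz in total variation in each argument.

\subsection{Elementary properties}

We describe $D$ through $w=w_D=\sqrt D-\sqrt{1-D}\in[-1,1]$. Then $\sqrt D=s(w)$ and $\sqrt{1-D}=c(w)$, where
\[
\ell(w)=\sqrt{2-w^2},\qquad s(w)=\frac{\ell(w)+w}{2},\qquad c(w)=\frac{\ell(w)-w}{2}=s(-w).
\]
These three functions are concave and $1$-Lipschitz on $[-1,1]$, with $s'=c/\ell$ and $c'=-s/\ell$. Concavity and the values $s(-1)=0$, $s(0)=1/\sqrt2$, $s(1)=1$ give
\begin{equation}\label{eq:elem}
s(w)\ge\frac{1+w}{2},\qquad |s(w)-s(0)|\ge0.29|w|,\qquad |c(w)-c(0)|\ge0.29|w|.
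\end{equation}
With $a=\E_Ps(w)$ and $b=\E_Pc(w)$, expanding the square in \eqref{eq:H} yields
\begin{align}
H_D(P,Q)&=\Var_Ps(w)+\E_Q(c(w)-a)^2,\label{eq:linear}\\
H_D(P,P)&=1-2ab=\tfrac12\big\{\E_Pw^2+(\E_Pw)^2+\Var_P\ell(w)\big\}\ge(\E_Pw)^2.\label{eq:diag}
\end{align}

\begin{lemma}\label{lem:clip}
Let $0\le\omega\le1$. If $|w|\le\omega$ almost surely under $P$ and $Q$, then
\[
H_D(P,Q)\le\omega^2-\omega\min_\pm\E_Q|c(w)-c(\pm\omega)|.
\]
The same bound holds with $(P,s)$ in place of $(Q,c)$ on the right.
\end{lemma}
\begin{proof}
Both $s(w)$ and $c(w)$ lie in $[s(-\omega),s(\omega)]$, an interval of length $\omega$. By convexity, $H_D(P,Q)\le\max_\pm\E_Q(s(\pm\omega)-c(w))^2$. Since $c(\pm\omega)$ is the endpoint opposite to $s(\pm\omega)$, we have $|s(\pm\omega)-c(w)|=\omega-|c(w)-c(\pm\omega)|$. Now use $x^2\le\omega x$ on $[0,\omega]$. The second bound is symmetric.
\end{proof}

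\subsection{Comparison with the approximated objective}

The approximated loss of \citet{Saraceno2025} is $2\gamma_D-2$. With unrestricted discriminators it satisfies, for all $P$ and $Q$,
\begin{equation}\label{eq:approx}
\sup_D2\gamma_D(P,Q)-\sup_D2\gamma_D(P,P)\ge\sqrt{1+\TV(P,Q)^2}-1 .
\end{equation}
Indeed, $2\gamma_D(P,P)\le1$ by \eqref{eq:diag}. If $\xi=\pm1$ on the two parts of a Hahn decomposition of $P-Q$ and $D=\sin^2(\pi/4+t\xi)$, then $2\gamma_D(P,Q)\ge\cos2t+\TV(P,Q)\sin2t$. Maximizing over $t\in[0,\pi/4]$ gives \eqref{eq:approx}. The obstructions below thus belong to the complete loss, and are not consequences of boundedness or of the product form.

\section{Gaussian Generators}\label{sec:gauss}

In this section all Gaussian laws on $\mathbb R^d$ are nondegenerate. To avoid difficulties with null sets, we take $\cD$ countable. This covers every class of continuous discriminators, since such a class has a countable subclass that is dense for locally uniform convergence and hence defines the same $V$.

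\subsection{Unrestricted scale}

\begin{theorem}\label{th:gauss}
For every countable class $\cD$, one of the following holds.
\begin{itemize}
\item[(a)] For every Gaussian data law and every $n$, almost surely $V(P_n,Q)$ takes the same value at all Gaussian $Q$.
\item[(b)] There is $\Gamma>0$ with the following property. For every $\eta\in(0,1)$ there is a data law $P=N(\mu,\sigma^2I)$ such that, for every $n$, with probability at least $1-\eta$,
\[
V(P_n,Q)\ge V(P_n,N(0,I))+\Gamma
\]
for all Gaussian $Q$ with $\TV(P,Q)\le1-\eta$.
\end{itemize}
\end{theorem}
\begin{proof}
Let $Q_0=N(0,I)$ and
\[
\omega=\sup_{D\in\cD}\operatorname{ess\,sup}|w_D|,\qquad
\delta=\inf_{D\in\cD}\min_\pm\E_{Q_0}|w_D\mp\omega|.
\]
Almost surely $|w_D|\le\omega$ at every observation and for every $D$, so $V(P_n,Q)\le\omega^2$ for all Gaussian $Q$. If $\delta=0$, some sequence $w_{D_j}$ converges almost everywhere to one of the constants $\pm\omega$. Then almost surely $H_{D_j}(P_n,Q)\to\omega^2$ for all Gaussian $Q$, which gives (a).

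Suppose $\delta>0$, so that $\omega>0$. By \eqref{eq:elem}, $|c'(w)|\ge(1+w)/(2\sqrt2)$, and hence $|c(w)-c(w')|\ge(w-w')^2/6$. Lemma~\ref{lem:clip} and Jensen's inequality give
\[
V(P_n,Q_0)\le\omega^2-2\Gamma\quad\text{almost surely},\qquad\Gamma=\omega\delta^2/12 .
\]
For $\zeta>0$, choose $D\in\cD$ and $w_0\in\{-\omega,\omega\}$ such that $\{|w_D-w_0|<\zeta\}$ has positive Lebesgue measure. If $\mu$ is a density point of this set and $\sigma$ is small, then $P=N(\mu,\sigma^2I)$ satisfies $\E_P|w_D-w_0|\le2\zeta$. Since $s$ and $c$ are $1$-Lipschitz,
\begin{equation}\label{eq:near}
V(P_n,Q)\ge\omega^2-2\E_{P_n}|w_D-w_0|-2\E_Q|w_D-w_0| .
\end{equation}
By Markov's inequality, the first expectation is at most $2\zeta/\eta$ with probability at least $1-\eta$.

The Gaussians within distance $1-\eta$ of $N(0,I)$ have parameters in a compact set. Indeed, if the mean diverges or an eigenvalue of the covariance tends to $0$ or $\infty$, a one-dimensional projection shows that the distance tends to $1$. These laws are therefore uniformly absolutely continuous with respect to $N(0,I)$. By affine invariance the same holds around $P$, with the same modulus. Thus the second expectation in \eqref{eq:near} tends to $0$ with $\zeta$, uniformly over $\TV(P,Q)\le1-\eta$. For small $\zeta$ the right side of \eqref{eq:near} is at least $\omega^2-\Gamma$, which gives (b).
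\end{proof}

\begin{remark}
In case (a) the loss carries no information. This happens, for example, for a network with a sigmoid output and an unconstrained output bias. In case (b) the worst-case total variation error of the estimator equals $1$, without any contamination. The alternative applies to each class separately, so letting $\cD$ depend on $n$ does not improve the worst case.
\end{remark}

\subsection{Scale bounded from below}

The preceding proof uses arbitrarily small scales, which are excluded when the generator parameters range over a compact set, as in the assumptions of \citet{Saraceno2025}. We now show that small scales are the only obstruction. Let $\mathcal N(\sigma_0)$ be the set of laws $N(\mu,\Sigma)$ with $\Sigma\succeq\sigma_0^2I$. For $J>0$, let $E$ be the set of $x$ for which the fractional part of $Jx_1$ is less than $1/6$. Let $\cD_J$ consist of the functions
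\[
D_A=\begin{cases}
0&\text{on }A\cap E,\\ 16/25&\text{on }A\setminus E,\\ 1&\text{on }E\setminus A,\\ 9/25&\text{elsewhere},
\end{cases}
\]
where $A$ ranges over halfspaces with rational coefficients. The set $E$ extracts a nearly independent random bit from the observation, as in the elimination of randomization by \citet{Dvoretzky1951}. The loss then imitates the halfspace distance, whose robustness goes back to \citet{Donoho1988}.

\begin{theorem}\label{th:robust}
Let the data have law $(1-\varepsilon)P+\varepsilon G$, where $P=N(\mu,\Sigma)\in\mathcal N(\sigma_0)$ and $G$ is arbitrary. Take $\cD=\cD_J$ with $J\ge\sqrt n/\sigma_0$, and let $N(\hat\mu,\hat\Sigma)$ minimize $V(P_n,\cdot)$ over $\mathcal N(\sigma_0)$ to within $n^{-1/2}$. If $t>0$ and $\eta=\varepsilon+\sqrt{(d+t)/n}\le1/C$, then with probability at least $1-e^{-t}$,
\[
\|\Sigma^{-1/2}(\hat\mu-\mu)\|+\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_{\mathrm{op}}\le C\eta .
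\]
\end{theorem}
\begin{proof}
The loss $H_{D_A}$ is a bilinear form, with coefficients in $[0,1]$, in the probabilities of the four cells generated by $A$ and $E$. Suppose first that, under two laws $P$ and $Q$, the event $E$ has probability $1/6$ and is independent of $A$. Then $\sqrt{D_A}$ and $\sqrt{1-D_A}$ have mean $2/3$ under both laws, and $\E_PD_A=(7+P(A))/15$. By \eqref{eq:H},
\begin{equation}\label{eq:ipm}
H_{D_A}(P,Q)=\frac19+\frac{P(A)-Q(A)}{15}.
\end{equation}

Now let $Q\in\mathcal N(\sigma_0)$. Given the other coordinates, $x_1$ is Gaussian with variance at least $\sigma_0^2$. Its conditional density, multiplied by the indicator of a half-line or of $\mathbb R$, has variation at most $1/\sigma_0$. As a function of $x_1$, $\mathbf 1_E-1/6$ has a primitive bounded by $1/J$. Integration by parts gives $|Q(A\cap E)-Q(A)/6|\le n^{-1/2}$, and likewise for $A^c$. In particular this holds for $Q=P$.

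The classes $\{A\cap E\}$ and $\{A\setminus E\}$, with $A$ ranging over all halfspaces, have VC dimension at most $d+1$. By the VC inequality \citep[Chapters 2--4]{Devroye2001}, with probability at least $1-e^{-t}$ all empirical cell probabilities are within $C\sqrt{(d+t)/n}$ of their expectations. They are then within $C\eta$ of their values under $P$. On this event \eqref{eq:ipm} gives
\[
\sup_{Q\in\mathcal N(\sigma_0)}\Big|V(P_n,Q)-\frac19-\frac1{15}\sup_A|P(A)-Q(A)|\Big|\le C\eta .
\]
Hence $P$ and $N(\hat\mu,\hat\Sigma)$ differ by at most $C\eta$ on every halfspace. Change coordinates so that $P=N(0,I)$, and let $N(m,r^2)$ be the projection of the estimate on a unit vector. Comparing distribution functions at $0$ and $1$ gives $|m/r|+|(1-m)/r-1|\le C\eta$. Thus $|m|+|r^2-1|\le C\eta$ in every direction.
\end{proof}

The rate $\sqrt{d/n}+\varepsilon$ is the minimax rate for the mean and the covariance found by \citet{Chen2018}. The constant does not depend on $\sigma_0$, which enters only through the frequency $J$.

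\section{Bounded Densities}\label{sec:bounded}

The class $\cD_J$ works because the model cannot follow its oscillations. We now consider a model in which no such random bit is available. Let $U$ be the uniform law on $[0,1]^d$, and let $\cP_M$ be the set of laws with density at most $M$ with respect to $U$.

\begin{definition}
For $M\ge2$, the \emph{optimal margin} is
\[
\kappa(M)=\sup_{\cD}\ \inf\big\{V(P,Q)-V(P,P):P,Q\in\cP_M,\ \TV(P,Q)\ge1/2\big\},
\]
where the supremum runs over all classes that are proper on $\cP_M$.
\end{definition}

Thus $\kappa(M)$ is the accuracy to which the population objective must be minimized, with the best proper class, in order to exclude an error of $1/2$ in total variation.

\subsection{A Fisher consistent class}

\begin{proposition}\label{prop:construct}
Let $\cD$ consist of the functions equal to $\cos^2t$ on a Borel set $A$ and to $1/4$ elsewhere, where $0<t\le1/100$ and $U(A)\le t/(2M)$. Then, for all $P,Q\in\cP_M$,
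\[
V(P,Q)-V(P,P)\ge\frac{\TV(P,Q)^2}{2500\,M}.
\]
\end{proposition}
\begin{proof}
Put $v_0=1-\sqrt3/2$, $x=P(A)$ and $y=Q(A)$. Then $H_D(P,Q)=v_0+k_1x+k_2y+k_3xy$, where
\begin{gather*}
k_1+k_2=\sqrt3(1-\cos t)-\sin t\in[-t,-t/2],\\
k_2=(\tfrac12-\sin t)^2-v_0\ge\tfrac1{10},\qquad
k_3=2(\cos t-\tfrac12)(\tfrac{\sqrt3}2-\sin t)\in[0,1].
\end{gather*}
Since $x\le t/2$, we get $H_D(P,P)\le v_0$, with equality for $A=\emptyset$. So $V(P,P)=v_0$.

Let $\delta=\TV(P,Q)>0$, $t=\delta/100$ and $f=t/(2M)$. Choose $B$ with $Q(B)-P(B)=\delta$. By Lyapunov's convexity theorem for nonatomic vector measures, there is $A\subset B$ carrying the fraction $f$ of the mass of $B$ under each of $U$, $P$ and $Q$. For this $A$,
\[
H_D(P,Q)-v_0\ge k_2(y-x)+(k_1+k_2)x\ge f\Big(\frac\delta{10}-t\Big)\ge\frac{\delta^2}{2500M}.\qedhere
\]
\end{proof}

\subsection{Rigidity of the value of the game}

In the construction above $V(P,P)$ is constant. A competing class might obtain a larger margin by letting $V(P,P)$ grow as $P$ becomes more concentrated. We show that properness leaves very little room for this.

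The first lemma concerns the distribution of the values of a single discriminator. In its notation, $-2g$ is the gradient of $P\mapsto H_D(P,P)$, and $\psi$ is the gradient of $Q\mapsto H_D(P,Q)$. Moving the generator towards larger values of $g$ lowers the loss, unless $|w|$ substantially exceeds $\sqrt{H_D(P,P)}$ somewhere. Fix $\tau=10^{-3}$.

\begin{lemma}\label{lem:key}
Let $\pi^+,\pi^-$ be measures of mass $1/2$ on $[-1,1]$, let $\pi=\pi^++\pi^-$, and put
\[
a=\int s\,d\pi,\quad b=\int c\,d\pi,\quad\omega=\sqrt{1-2ab},\quad g=bs+ac,\quad\psi=(c-a)^2 .
\]
Let $\nu^+\ge\pi^+$ and $\nu^-\ge\pi^-$ have the same mass, at most $3/2$, and put $\nu=\nu^++\nu^-$. Suppose that $\omega>0$ and that, for some number $m$,
\[
g\ge m\ \ \nu^+\text{-a.e.},\qquad g\le m\ \ \nu^-\text{-a.e.},\qquad\int\psi\,d\nu^+\ge\int\psi\,d\nu^- .
\]
Then
\[
\int|g-m|\,d\nu\le C\omega^3\lambda,\qquad\text{where }\lambda=\nu\{|w|>(1+\tau)\omega\}.
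\]
\end{lemma}
\begin{proof}
Expectations refer to $\pi$. By \eqref{eq:diag}, $\E w^2\le2\omega^2$ and $|\E w|\le\omega$. In particular, $a$ and $b$ are within $\sqrt2\,\omega$ of $s(0)=c(0)$. With $\chi=(s-b)^2$, direct calculation gives
\begin{equation}\label{eq:ident}
\psi+\chi=1+a^2+b^2-2g,\qquad\chi-\psi=(w+\E w)(\ell-\E\ell).
\end{equation}

We use two observations. First, a closed interval of $\pi$-probability greater than $1/2$ is charged by both $\pi^+$ and $\pi^-$, so it contains a point $w_1$ with $g(w_1)=m$. Second, suppose that
\begin{equation}\label{eq:rep}
\psi(w)-\psi(w_1)=-\Lambda(w)\{g(w)-m\}+R(w)
\end{equation}
with $\Lambda>0$ and $R$ bounded. Integrating against $\nu^+-\nu^-$ gives
\begin{equation}\label{eq:use}
\int\Lambda\,|g-m|\,d\nu\le\int|R|\,d\nu .
\end{equation}

\emph{Step 1: a bound without the factor $\lambda$.} Since $\pi\{|w|>3\omega\}\le2/9$, there is $w_1$ with $g(w_1)=m$ and $|w_1|\le3\omega$. Fix any such point. Then $\psi(w_1),\chi(w_1)\le25\omega^2$. If $|w|\ge50\omega$, then \eqref{eq:elem} gives $w^2/16\le\psi(w),\chi(w)\le4w^2$. By \eqref{eq:ident}, both $\psi(w)-\psi(w_1)$ and $m-g(w)$ then lie in $[w^2/20,4w^2]$. So \eqref{eq:rep} holds there with $\Lambda\ge1/80$ and $R=0$.

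If $|w|<50\omega$, we take $\Lambda=1$. By \eqref{eq:ident}, $\psi+g$ equals a constant minus $(\chi-\psi)/2$. Since $0\le\sqrt2-\ell\le w^2/2$, this gives $|R|\le C\omega^3$. Now \eqref{eq:use} implies
\begin{equation}\label{eq:crude}
\int|g-m|\,d\nu\le C\omega^3,\qquad\E\big[w^2;\,|w|\ge50\omega\big]\le C\omega^3 .
\end{equation}
This proves the lemma when $\lambda\ge\lambda_0$, for any fixed $\lambda_0>0$. From now on $\lambda<\lambda_0$, where $\lambda_0<1/20$ is a small absolute constant.

\emph{Step 2: $\pi$ is concentrated near $\omega$ or $-\omega$.} By \eqref{eq:crude}, and considering separately $\omega\le\lambda^{1/3}$ and $\omega>\lambda^{1/3}$,
\[
\E\big[w^2;\,|w|>(1+\tau)\omega\big]\le\min\{\lambda,\ 2500\lambda\omega^2+C\omega^3\}\le C\lambda^{1/3}\omega^2\le\tau^2\omega^2
\]
if $\lambda_0$ is small. Let $\tilde w$ be $w$ truncated to $[-\omega,\omega]$. Then $\|w-\tilde w\|_{L^2(\pi)}\le2\tau\omega$. The number $\omega$ is the $L^2$ norm of $s(w)-c(w')$ for independent $w,w'\sim\pi$. The corresponding norm for $\tilde w$ is therefore at least $(1-4\tau)\omega$. Moreover,
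\[
\Var\ell(\tilde w)\le\E\{\ell(\tilde w)-\ell(\omega)\}^2\le\E(\omega-|\tilde w|)^2\le\omega^2-\E\tilde w^2 .
\]
Applying \eqref{eq:diag} to $\tilde w$ yields $2(1-4\tau)^2\omega^2\le\omega^2+(\E\tilde w)^2$, whence $|\E\tilde w|\ge(1-16\tau)\omega$. With $\xi$ the sign of $\E\tilde w$, we obtain
\begin{equation}\label{eq:conc}
\E|w-\xi\omega|\le18\tau\omega,\qquad|a-s(\xi\omega)|\le18\tau\omega,\qquad|b-c(\xi\omega)|\le18\tau\omega .
\end{equation}

\emph{Step 3: removing the remainder.} Define
\[
I=\begin{cases}[-(1+\tau)\omega,(1+\tau)\omega]&\text{if }(1+2\tau)\omega<1,\\ [-1,1]&\text{otherwise.}\end{cases}
\]
By \eqref{eq:conc}, the interval $I\cap\{|w-\xi\omega|\le40\tau\omega\}$ has probability at least $1-18/40-\lambda_0>1/2$. Choose $w_1$ in it. Outside $I$ we use the representation of Step 1 with this $w_1$. We show that on $I$ we may take $R=0$.

On $I_1=I\cap\{\xi w\ge0\}$, monotonicity, \eqref{eq:elem} and \eqref{eq:conc} show that $\xi(a-c)$ and $\xi(s-b)$ lie in $[\omega/4,3\omega]$. Since $s+c=\ell$,
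\[
-\xi g'=\frac{\xi(a-c)s+\xi(s-b)c}{\ell}\in[\omega/4,3\omega],\qquad
\xi\psi'=\frac{2\xi(a-c)s}{\ell}\ge\frac{\omega s}{3}.
\]
So \eqref{eq:rep} holds on $I_1\setminus\{w_1\}$ with $R=0$ and with $\Lambda(w)$ at least one ninth of the average of $s$ between $w$ and $w_1$. This average is positive. If $(1+2\tau)\omega<1$, it is at least $1/C$, because $|w|\le(1+\tau)/(1+2\tau)$ on $I$. We set $\Lambda(w_1)=1$.

On $I_2=I\cap\{\xi w\le0\}$, the function $|c-a|$ is largest at an endpoint. The nonzero endpoint is within $2\tau\omega$ of $-\xi\omega$, and $c(-\xi\omega)=s(\xi\omega)$. At that endpoint, therefore, $|c-a|\le20\tau\omega<\omega/4\le|c(0)-a|$. Thus $\psi\le\psi(0)$ on $I_2$, and in the same way $\chi\le\chi(0)$. By \eqref{eq:ident}, $g\ge g(0)>m$ and $g-m\le9\omega^2$ on $I_2$. Also $\psi(w_1)-\psi(0)\ge\omega^2/24$, by the bound on $\psi'$, since $|w_1|\ge\omega/2$ and $s\ge1/4$ on $[-1/2,1/2]$. Hence \eqref{eq:rep} holds on $I_2$ with $R=0$ and $\Lambda\ge1/216$.

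If $(1+2\tau)\omega<1$, then $\Lambda\ge1/C$ everywhere and $\int|R|\,d\nu\le C\omega^3\lambda$, so \eqref{eq:use} proves the claim. Otherwise $R=0$ and $\Lambda>0$ everywhere, and \eqref{eq:use} gives $g=m$ $\nu$-almost everywhere.
\end{proof}

For the rest of this section, fix a class $\cD$ that is proper on $\cP_M$. Write
\[
v(P)=V(P,P),\qquad\omega_L=\sup_{P\in\cP_L}\sqrt{v(P)}\quad(1\le L\le M).
\]
Then $\omega_1^2=v(U)$, and $\omega_L$ is nondecreasing in $L$. It is also continuous: for $L<L'$, mixing with $U$ moves any member of $\cP_{L'}$ into $\cP_L$ at a cost of at most $L'-L$ in total variation. Finally, every $D\in\cD$ satisfies
\begin{equation}\label{eq:level}
U\{w_D>\omega_L\}\le1/L,\qquad U\{w_D<-\omega_L\}\le1/L .
\end{equation}
Otherwise the uniform law on one of these sets would belong to $\cP_L$ and would have $v>\omega_L^2$ by \eqref{eq:diag}.

\begin{proposition}\label{prop:rigid}
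Let $1\le L\le M/2$ and $\omega_L<1$.
\begin{itemize}
\item[(i)] If $(1+\tau)\omega_L\ge1$, then $\omega_L=\omega_1$.
\item[(ii)] If $1\le L'\le M$ and $\omega_{L'}\le(1+\tau)\omega_L$, then $\omega_L^2-\omega_1^2\le C\omega_L^3L/L'$.
\end{itemize}
\end{proposition}
\begin{proof}
We may assume $\omega=\omega_L>0$. To apply Lemma~\ref{lem:key}, we must move the generator towards large values of $g$ before the discriminator has been chosen. We first perturb the data law so that all nearly optimal discriminators have nearly the same $g$. The perturbation is an elementary instance of a smooth variational principle \citep{Borwein1987}.

\emph{Step 1: the data law.} Put $T^2=4/(1-\omega^2)$ and consider the uniformly bounded family
\[
\mathcal F=\{t\sqrt D+t^{-1}\sqrt{1-D}:D\in\cD,\ T^{-1}\le t\le T\}.
\]
If $v(P)\le(1+\omega^2)/2$, then the means $a,b$ in \eqref{eq:diag} lie in $[T^{-2},1]$ for every $D\in\cD$. The optimal value $t=\sqrt{b/a}$ is then admissible, and
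\begin{equation}\label{eq:dual}
\inf_{f\in\mathcal F}\E_Pf=\sqrt{2(1-v(P))}.
\end{equation}
Choose $R_j\in\cP_L$ with density at least $1/j$ and with $v(R_j)\to\omega^2$. Put $\zeta_j=j^{-3}$. Let $f_j\in\mathcal F$ minimize $\E_{R_j}f-\Var_{R_j}(f)/(2j)$ to within $\zeta_j$, and define
\[
dP^{(j)}=\big\{1-j^{-1}(f_j-\E_{R_j}f_j)\big\}\,dR_j .
\]
For large $j$ we have $P^{(j)}\in\cP_{3L/2}$, and $v(P^{(j)})\to\omega^2$. Since $\E_{P^{(j)}}f=\E_{R_j}f-j^{-1}\operatorname{Cov}_{R_j}(f,f_j)$, the choice of $f_j$ gives
\begin{equation}\label{eq:expose}
\E_{P^{(j)}}f-\E_{P^{(j)}}f_j\ge\frac1{2j}\Var_{R_j}(f-f_j)-\zeta_j\qquad(f\in\mathcal F).
\end{equation}

\emph{Step 2: the generator.} Let $m_j$ be a median of $f_j$ under $P^{(j)}$. Partition the cube into sets $B_j^+,B_j^-$ of $P^{(j)}$-probability $1/2$, with $f_j\ge m_j$ on $B_j^+$ and $f_j\le m_j$ on $B_j^-$. The signed measure
\[
S_j=(P^{(j)}+U)|_{B_j^+}-\{1+2U(B_j^+)\}\,P^{(j)}|_{B_j^-}
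\]
has total mass zero, and $Q_j=P^{(j)}+\zeta_jS_j$ belongs to $\cP_{2L}\subset\cP_M$ for large $j$. By properness, some $D_j\in\cD$ has $H_{D_j}(P^{(j)},Q_j)\ge v(P^{(j)})-\zeta_j^2$. Write $w_j=w_{D_j}$, let $a_j,b_j$ be the means of $s(w_j),c(w_j)$ under $P^{(j)}$, and put $g_j=b_js+a_jc$ and $\psi_j=(c-a_j)^2$. By \eqref{eq:linear},
\[
H_{D_j}(P^{(j)},Q_j)=1-2a_jb_j+\zeta_j\int\psi_j(w_j)\,dS_j .
\]
As $1-2a_jb_j\le v(P^{(j)})$ and $0\le\psi_j\le1$, it follows that
\begin{equation}\label{eq:active}
\int\psi_j(w_j)\,dS_j\ge-\zeta_j,\qquad v(P^{(j)})-3\zeta_j\le1-2a_jb_j\le v(P^{(j)}).
\end{equation}
The function $f=g_j(w_j)/\sqrt{a_jb_j}$ belongs to $\mathcal F$ and has mean $2\sqrt{a_jb_j}$ under $P^{(j)}$. By \eqref{eq:dual} and \eqref{eq:active}, the left side of \eqref{eq:expose} is at most $O(\zeta_j)$, with a constant depending on $\omega$. Since $U\le jR_j$, we get $\Var_U(f-f_j)=O(1/j)$. Consequently there is a bounded sequence $m_j'$ such that
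\begin{equation}\label{eq:sign}
\int_{B_j^+}(m_j'-g_j(w_j))_+\,dU+\int_{B_j^-}(g_j(w_j)-m_j')_+\,dU\longrightarrow0 .
\end{equation}

\emph{Step 3: passing to the limit.} Along a subsequence, $m_j'\to m$, and the images under $w_j$ of $P^{(j)}|_{B_j^\pm}$ and $U|_{B_j^\pm}$ converge weakly to measures $\pi^\pm$ and $u^\pm$ on $[-1,1]$. We have $\pi^\pm\le2Lu^\pm$. Put
\[
u=u^++u^-,\qquad\nu^+=\pi^++u^+,\qquad\nu^-=\{1+2u^+([-1,1])\}\,\pi^- .
\]
Define $a,b,g,\psi$ as in Lemma~\ref{lem:key}. Then $g_j\to g$ and $\psi_j\to\psi$ uniformly. By \eqref{eq:active} and \eqref{eq:sign}, $1-2ab=\omega^2$, we have $\pm(g-m)\ge0$ almost everywhere for $u^\pm$, and all hypotheses of the lemma hold. Since $\nu\le7Lu$,
\begin{equation}\label{eq:Delta}
\Delta:=\int g\,d(u-\pi)\le\int|g-m|\,d(u^++\pi^-)\le C\omega^3L\;u\{|w|>(1+\tau)\omega\}.
\end{equation}

Let $a',b'$ be the means of $s,c$ under $u$. From $H_{D_j}(U,U)\le\omega_1^2$ we get $2a'b'\ge1-\omega_1^2$. Hence
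\[
(1-\omega_1^2)(1-\omega^2)\le4aba'b'\le(ba'+ab')^2=(1-\omega^2+\Delta)^2 .
\]
As $\omega_1\le\omega$ and $ba'+ab'\ge0$, this gives $\Delta\ge0$ and
\[
\omega^2-\omega_1^2\le2\Delta+\Delta^2/(1-\omega^2).
\]
If $(1+\tau)\omega\ge1$, then $\Delta=0$ by \eqref{eq:Delta}. This proves (i), and also (ii) in that case. Otherwise $1-\omega^2\ge1/C$ and $\Delta\le1$, so $\omega^2-\omega_1^2\le C\Delta$. The set $\{|w|>\omega_{L'}\}$ is open, so \eqref{eq:level} gives it $u$-measure at most $2/L'$. Now (ii) follows from \eqref{eq:Delta}.
\end{proof}

\subsection{The optimal margin}

\begin{theorem}\label{th:margin}
Let $M\ge2$. Every class that is proper on $\cP_M$ satisfies
\begin{equation}\label{eq:flat}
0\le V(U,Q)-V(U,U)\le C/M\qquad\text{for all }Q\in\cP_2 .
\end{equation}
Consequently,
\[
\frac{1}{10^4M}\le\kappa(M)\le\frac CM ,
\]
and the lower bound is achieved by a Fisher consistent class.
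\end{theorem}
\begin{proof}
The lower bound on $\kappa(M)$ is Proposition~\ref{prop:construct}. The upper bound follows from \eqref{eq:flat} with $Q$ uniform on half of the cube. In proving \eqref{eq:flat} we may assume that $M$ exceeds any fixed constant.

Suppose first that $\omega_{M/2}=\omega_1$. By \eqref{eq:level}, each $D\in\cD$ has $|w_D|\le\omega_1$ outside a set of measure $4/M$. Lemma~\ref{lem:clip}, applied after truncation, gives $H_D(U,Q)\le\omega_1^2+12/M$, as required.

Now suppose that $\omega_{M/2}>\omega_1$. Continuity of $\omega_L$ and Proposition~\ref{prop:rigid}(i) imply
\begin{equation}\label{eq:below}
\omega_{M/2}\le1/(1+\tau).
\end{equation}

\emph{Step 1: growth of $\omega_L$.} Proposition~\ref{prop:rigid}(ii) with $L'=L$ gives $\omega_L^2-\omega_1^2\le C\omega_L^3$ for $L\le M/2$. By continuity this rules out $\omega_1=0$. It also shows that $\omega_L$ never reaches $2\omega_1$ when $\omega_1$ is below an absolute constant. In all cases, therefore, $\omega_{M/2}\le C_1\omega_1$ with $C_1$ absolute.

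Choose an integer $i_0$ with $(1+\tau)^{i_0}>C_1$. For a large absolute constant $B$, let $L_i=B^{-i}M/2$ for $0\le i\le i_0$; we may assume $L_{i_0}\ge1$. For some $i\ge1$ we must have $\omega_{L_{i-1}}\le(1+\tau)\omega_{L_i}$. Proposition~\ref{prop:rigid}(ii) then gives $\omega_{L_i}^2-\omega_1^2\le C\omega_{L_i}^2/B$. If $B$ is large enough, it follows that $\omega_{L_i}\le(1+\tau)\omega_1$. Thus $L'=L_i\ge M/C$ is admissible in Proposition~\ref{prop:rigid}(ii) for every $L$, and
\begin{equation}\label{eq:growth}
\omega_L\le\omega_1(1+CL/M)\qquad(1\le L\le M/2).
\end{equation}

\emph{Step 2: truncating the discriminator.} Let $k_0>0$ be the minimum of $s'$ on $\{|w|\le1/(1+\tau)\}$. Put $K=36/k_0$, an absolute constant, and $\omega=\omega_K$. Fix $D\in\cD$ and $Q\in\cP_2$. Let $\hat w$ and $\tilde w$ be the truncations of $w=w_D$ at $\pm(1+1/K)\omega$ and $\pm\omega$, and let $\hat H$ and $\tilde H$ be the corresponding losses at $(U,Q)$. By \eqref{eq:growth} and \eqref{eq:level}, with $L$ a small multiple of $M$, we have $U\{\hat w\ne w\}\le C/M$. Hence
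\begin{equation}\label{eq:hat}
H_D(U,Q)\le\hat H+C/M .
\end{equation}
Choose $\xi\in\{-1,1\}$ with $\xi\E_U\tilde w\ge0$, and put $\delta=\E_U(\omega-\xi\tilde w)$. By Lemma~\ref{lem:clip} and \eqref{eq:below},
\begin{equation}\label{eq:tilde}
\tilde H\le\omega^2-k_0\omega\delta .
\end{equation}

It remains to compare $\hat H$ with $\tilde H$. The sets $A=\{\xi w>\omega\}$ and $A'=\{\xi w<-\omega\}$ have measure at most $1/K$ by \eqref{eq:level}. So for some $r\in[0,2]$, the function $K\mathbf 1_A+r\mathbf 1_{\{|w|\le\omega\}}$ is the density of a member of $\cP_K$. By \eqref{eq:diag}, the mean of $\xi w$ under this density is at most $\omega$. Therefore
\[
K\int_A(\xi w-\omega)\,dU\le r\int_{|w|\le\omega}(\omega-\xi w)\,dU\le2\delta .
\]
On $A'$ we have $|\hat w-\tilde w|\le\omega/K$, and $2\omega U(A')\le\delta$. Together these bounds give $\E_U|\hat w-\tilde w|\le3\delta/K$. The quantities that are squared in $\hat H$ and $\tilde H$ are at most $2\omega$ in absolute value, and $Q\le2U$. Hence
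\[
\hat H-\tilde H\le4\omega\,(\E_U+\E_Q)|\hat w-\tilde w|\le36\omega\delta/K=k_0\omega\delta .
\]
Combining this with \eqref{eq:hat}, \eqref{eq:tilde} and \eqref{eq:growth}, we find $H_D(U,Q)\le\omega_K^2+C/M\le V(U,U)+C/M$.
\end{proof}

\begin{remark}
By continuity in total variation, \eqref{eq:flat} already holds if $\cD$ is proper on a dense subset of $\cP_M$, such as the smooth densities. The constant does not depend on $d$. A bound as large as $M=2^d$ is needed merely to admit the uniform law on $[0,1/2]^d$, and then the optimal margin is exponentially small in $d$. By \eqref{eq:approx}, the approximated loss has margin at least $\sqrt5/2-1$ for every $M$.
\end{remark}

\section{Binary Data}\label{sec:coin}

The construction of Proposition~\ref{prop:construct} needs events of arbitrarily small probability. Without them, even a model with two members may be impossible to identify. Let $P_\rho$ be the law on $\{-1,1\}$ with mean $\rho$, and abbreviate $H_D(P_\rho,P_{\rho'})$ to $H_D(\rho,\rho')$, and likewise for $V$.

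\begin{theorem}\label{th:coin}
Let $\mathcal R\subset[-1,1]$ be compact with at least two points, and let $\rho_-$ and $\rho_+$ be the minimum and maximum of $|\rho|$ on $\mathcal R$. A Fisher consistent class for $\{P_\rho:\rho\in\mathcal R\}$ exists if and only if all points of $\mathcal R$ have the same nonzero sign and
\[
\rho_+<\rho_-+\rho_-^2 .
\]
In that case two discriminators suffice.
\end{theorem}
\begin{proof}
A nonconstant discriminator has the form $D(z)=\sin^2(\varphi+\beta z)$, with $\beta\ne0$ and $\varphi\pm\beta\in[0,\pi/2]$. Then
\[
\sqrt{D(z)}=\sin\varphi\cos\beta+z\cos\varphi\sin\beta,\qquad
\sqrt{1-D(z)}=\cos\varphi\cos\beta-z\sin\varphi\sin\beta .
\]
Expanding \eqref{eq:H} gives
\begin{equation}\label{eq:coin}
H_D(\rho,\rho')=h+k(\rho-r_2)(\rho'-r_1),
\end{equation}
where $h$ depends only on $D$ and
\[
k=\sin2\varphi\,\sin^2\beta>0,\qquad r_1=(\cot\varphi-1)\cot\beta,\qquad r_2=(1-\tan\varphi)\cot\beta .
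\]
The numbers $r_1,r_2$ have the same sign. With $t=\min(\tan\varphi,\cot\varphi)$, their absolute values are $r=(1-t)|\cot\beta|$ and $r/t$, in some order. The constraint on $\varphi\pm\beta$ says that $|\tan\beta|\le t$. Hence $r\ge1/t-1$, and so
\begin{equation}\label{eq:window}
r/t\le r+r^2 .
\end{equation}

Suppose that $\cD$ is Fisher consistent. Label the smallest and largest points of $\mathcal R$ as $\rho,\rho'$, in the order for which $V(\rho,\rho)\ge V(\rho',\rho')$. Since $V(\rho,\rho')>V(\rho,\rho)$, some $D\in\cD$ satisfies
\[
H_D(\rho,\rho')>\max\{H_D(\rho,\rho),H_D(\rho',\rho')\}.
\]
This $D$ is nonconstant. By \eqref{eq:coin}, $(\rho-r_2)(\rho'-\rho)>0$ and $(r_1-\rho')(\rho'-\rho)>0$. Thus $\rho$ and $\rho'$ lie strictly between $r_1$ and $r_2$. They have the same nonzero sign, and $r<\rho_-<\rho_+<r/t$. Now \eqref{eq:window} gives $\rho_+<\rho_-+\rho_-^2$.

Conversely, by symmetry take $\mathcal R\subset(0,1]$, and choose $0<r<\rho_-$ with $r+r^2>\rho_+$. Let $\beta=\varphi$ and $\cot\varphi=1+r$, so that $r_2=r$ and $r_1=r+r^2$. Since $H_{1-D}(\rho,\rho')=H_D(\rho',\rho)$, the class $\{D,1-D\}$ satisfies
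\[
V(\rho,\rho')-V(\rho,\rho)=k\max\{(\rho-r_2)(\rho'-\rho),\ (\rho-r_1)(\rho'-\rho)\}.
\]
This is positive for distinct $\rho,\rho'\in\mathcal R$, because $r_2<\rho<r_1$.
\end{proof}

\begin{remark}
No class is Fisher consistent on a model that contains the fair coin and any other coin. If the probability of one outcome ranges over $[0,p_0]$ with $p_0>0$, the condition becomes $1-2p_0>(\sqrt5-1)/2$, that is, $p_0<(3-\sqrt5)/4\approx0.191$.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

Limit theorems for the complete Hellinger GAN concern the data distribution only when the loss identifies it, and we have determined in three settings how far the choice of discriminators can secure this. The loss can reach the minimax robust rate for Gaussians whose scale is bounded from below, and it fails for every class when the scale is free. On densities bounded by $M$ its best margin has order $1/M$. On binary data it identifies only short ranges of means away from zero. The negative results cover every architecture and every constraint on the weights. Together with \eqref{eq:approx}, they give a reason to prefer the approximated loss to the complete one.

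Two questions remain. For separation $\delta\le1/2$ in total variation, Proposition~\ref{prop:construct} gives a margin of order at least $\delta^2/M$, while \eqref{eq:flat} and convexity in $Q$ give order at most $\delta/M$. We have not determined the exact dependence on $\delta$. Also, the class in Theorem~\ref{th:robust} is discontinuous and depends on $n$. It shows what the loss permits statistically, and we make no claim that it can be trained by gradient methods.

\end{document}
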